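# Robust cooperative output regulation for parabolic networks with varying parameters and uncertain diffusion: an internal model and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies robust cooperative output regulation of boundary controlled parabolic agents with anti-collocated outputs, using linear time-invariant feedback of relative outputs. The time-varying reaction and Robin coefficients are unknown and lie in a prescribed bounded subset of a Gevrey class of order below two. They are generated, like the disturbances and the reference, by a known nontrivial ergodic exosystem. The agent gains lie in $[\beta_-,\beta_+]\subset(0,\infty)$. The diffusion lengths lie in a small interval around a common value, so that the phase uncertainty is unbounded in frequency.

Suppose that the exosystem has singular spectrum and that $\log(\beta_+/\beta_-)+W(\rho)<2\pi$, where $W$ is an explicit function. Then one infinite-dimensional regulator serves all networks whose normalized adjacency matrix has spectral radius at most $\rho$. The loop has finite $L_2$-gain for actuator disturbances, and the errors vanish in mean square along almost every exosystem trajectory. For quasi-periodic Gevrey data they can be made to tend to zero. The threshold is sharp for such regulators: if the inequality is strictly reversed, then on a suitable ring no choice of them works, however small the uncertainty in the diffusion. On acyclic graphs the problem is solvable if and only if the spectrum is singular and $\beta_+/\beta_-<e^{2\pi}$.

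## 1 Introduction

Networks of heaters, battery cells or reactors lead to *multi-agent systems* whose agents are parabolic PDEs. The coefficients of such agents change with the operating conditions and are never known exactly. A networked controller should therefore synchronize the outputs without relying on their values.

For known space- and time-dependent coefficients, Deutscher [1] solves the *cooperative output regulation problem* by backstepping and feedforward control. For uncertain time-invariant agents, a finite-dimensional cooperative internal model gives robustness [2]. The concluding remarks of [1] ask for robustness in the time-varying case and name the obstacle, which is to find an internal model.

This is difficult already for ODEs. Uncertain time-varying parameters produce infinite-dimensional families of steady-state inputs, which in general rule out finite-dimensional linear internal models [3] (see [5] for nonlinear systems). Adaptive designs cover structured families with constant unknown parameters [4]. Infinite-dimensional internal models are available for time-invariant plants [6–8] and periodic plants [9]. Their robustness is conditional, since the perturbed loop is assumed to remain stable. Passivity can secure this [10], but an anti-collocated parabolic agent is far from passive.

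In fact, its frequency response contains the factor $\exp(-\ell(1+\mathrm j)\sqrt{\omega/2})$, where $\ell$ is the *diffusion length*. Any uncertainty in $\ell$ makes the phase completely unknown at high frequencies. Varying parameters, however, force the internal model to act at arbitrarily high frequencies.

This paper shows that robust regulation by a fixed linear regulator is nevertheless possible, and determines when. A change of $\ell$ moves the loop gain along a logarithmic spiral whose consecutive turns differ by the factor $e^{2\pi}$. The regulator must lead the loop gain from zero to infinity between these turns. Uncertain gains and cycles in the graph thicken the spiral, and the gap closes when

$$\log(\beta_+/\beta_-)+W(\rho)=2\pi .$$

Below this threshold, for Gevrey coefficients and exosystems with singular spectrum, Theorems 1 and 2 give a regulator for a sufficiently small interval of lengths. The bound on the unknown coefficients is arbitrary, so the agents may be strongly unstable, and stability is proved for the whole class. Theorem 3 shows that no linear time-invariant regulators with finite gain can improve the threshold.

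Several tools are borrowed. The regulator equations and the backstepping transformation come from [1] and [11, 12], but are used here only in the analysis. Positive real oscillator banks appear in [10], and inequality (9) belongs to the theory of rank-one perturbations [13]. The role of null sets rests on Fatou's construction and the boundary uniqueness theorem [14]. Locating the graph spectrum in a disc follows [15], and treating robust stability as the avoidance of values by an analytic function follows [16]. Slanted loop shapes of complex order are known from CRONE control [17]. The new parts are the threshold and the regulator of Section 5.

Section 2 states the problem, and Section 3 brings the agents into a common form. Sections 4 and 5 construct the internal model and the regulator. The network is treated in Section 6 and the converse in Section 7, followed by an example.

*Elements from graph theory and definitions.* Node $0$ is the leader and $1,\dots,N$ are the agents. The weights $A_{il}\ge0$ satisfy $A_{ii}=0$ and $\sum_{l=0}^NA_{il}=1$. Let $A=[A_{il}]_{i,l=1}^N$, with spectral radius $\rho(A)$. All graphs are connected with root $0$, which means $\rho(A)<1$. A graph is acyclic exactly if $\rho(A)=0$.

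The *exosystem* is a measurable, measure-preserving, ergodic flow $\Phi_t$ on a standard probability space $(\mathcal W,\mathbb P)$. It is assumed nontrivial, i.e., some set has probability strictly between $0$ and $1$. The spectral measure $m_F$ of $F\in L_2(\mathbb P)$ is defined by $\mathbb E[(F\circ\Phi_t)\bar F]=\int e^{\mathrm j\omega t}\,dm_F(\omega)$. The exosystem has *singular spectrum* if one Lebesgue null set carries all $m_F$ (see [18]).

Fix $1\le\alpha<2$ and let $\partial$ be the derivative along the flow. The Gevrey space $\mathbb G_\mu$ consists of the real measurable $F$ that are smooth along every trajectory and satisfy

$$\|F\|_\mu=\sum_{n\ge0}\mu^n(n!)^{-\alpha}\sup|\partial^nF|<\infty .$$

For the *quasi-periodic* exosystem $\Phi_tw=w+t\varpi$ on the torus $\mathbb T^d$, the space $\mathbb A_\mu$ is defined by the norm $\sum_{m\in\mathbb Z^d}|F_m|e^{\mu|m|^{1/\alpha}}$ of the Fourier coefficients.

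The Hardy spaces $H^2$ and $H^\infty$ refer to $\mathbb C_+=\{\operatorname{Re}s>0\}$, and the $H^2$-norm is the $L_2$-norm of the impulse response. A transfer function and its causal operator share one symbol. The $L_2$-norm over the time interval $(0,T)$ is $\|\cdot\|_T$, and $C$ is a generic constant.

## 2 Problem formulation

Consider the agents

$$
\begin{aligned}
\dot x_i(z,t)&=x_i''(z,t)+a_i(z,t)x_i(z,t)+g_{1,i}(z,t),\quad z\in(0,\ell_i),\\
x_i'(0,t)&=q_i(t)x_i(0,t)+g_{2,i}(t),\\
x_i'(\ell_i,t)&=p_i(t)x_i(\ell_i,t)+b_iu_i(t)+g_{3,i}(t),\\
y_i(t)&=c_ix_i(0,t)+g_{4,i}(t)
\end{aligned}\tag{1}
$$

with initial conditions (ICs) in $L_2(0,\ell_i)$ and the reference $r(t)$. The agents of [1] have the principal part $\lambda_i(z)x_i''+\phi_i(z)x_i'$ with $0<\lambda_i\in C^2$ and $\phi_i\in C^1$. The Liouville transformation maps them into (1) with $\ell_i=\int\lambda_i^{-1/2}dz$. Uncertain diffusion therefore means uncertain $\ell_i$.

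Every time-dependent datum has the form $F(\Phi_tw)$ with an unknown $w\in\mathcal W$, and is identified with $F$. Fix $\mu>0$, $M\ge1$, $\ell_0>0$ and $0<\beta_-\le\beta_+$. For $0<\delta\le\ell_0/2$, an agent belongs to the *uncertainty class* $\mathcal P(\delta)$ if $a_i\in C([0,\ell_i];\mathbb G_\mu)$ and

$$|\ell_i-\ell_0|\le\delta,\qquad \beta_i=b_ic_i\in[\beta_-,\beta_+],\qquad \|a_i(z)\|_\mu,\ \|q_i\|_\mu,\ \|p_i\|_\mu\le M .$$

The disturbances and $r$ are arbitrary elements of $\mathbb G_\mu$, with $g_{1,i}$ piecewise continuous in $z$.

Agent $i$ measures only its aggregated relative output and applies

$$u_i=-R_ie_i,\qquad e_i=\sum_{l=0}^NA_{il}(y_i-y_l),\qquad y_0=r. \tag{2}$$

The *regulator* $R_i$ is a real transfer function, analytic and bounded on some right half-plane, and starts at rest. With the weight $e^{-\sigma t}$, the energy estimate for (1) bounds the $L_2$-gain from $u_i$ to $y_i$ by $C\sigma^{-1/2}$ for large $\sigma$. Hence the closed loop has a unique weak solution.

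The regulators solve the *robust cooperative output regulation problem* for $\mathcal P(\delta)$ on a given graph if the following holds for all choices of agents in $\mathcal P(\delta)$.

**(R1) Finite gain.** Let the ICs, the disturbances and $r$ vanish, and replace $u$ in (1) by $u+\tilde u$. Then $\|u\|_{L_2}\le C\|\tilde u\|_{L_2}$, with $C$ independent of the agents and of $w$.

**(R2) Regulation.** For all disturbances, references and ICs, and almost every $w$,

$$\lim_{T\to\infty}\tfrac1T\|y_i-r\|_T^2=0,\qquad i=1,\dots,N .$$

To state the solvability condition, introduce

$$\psi(\lambda)=\log|\lambda|-\arg\lambda .$$

Modulo $2\pi$, its level sets are the spirals $\{\lambda_0e^{(1+\mathrm j)t}:t\in\mathbb R\}$. Let $W(\rho)$ be the oscillation of its principal branch on the disc $|\lambda-1|\le\rho<1$. The extrema lie where the boundary circle is tangent to a spiral. With $\varphi=\arg\lambda$, this means $|\lambda|=\cos\varphi-\sin\varphi$ and $2\sin^2\varphi=\rho^2$. Hence

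$$W(\rho)=2\varphi_\rho+\log\tan\left(\tfrac\pi4+\varphi_\rho\right),\qquad \varphi_\rho=\arcsin\frac{\rho}{\sqrt2}. \tag{3}$$

The condition in question is

$$\log(\beta_+/\beta_-)+W(\rho)<2\pi. \tag{4}$$

## 3 Regulator equations and backstepping coordinates

The agent index is omitted in this section. The error-free motion solves the *regulator equations*

$$\Pi''=(\partial-a)\Pi-g_1,\qquad c\,\Pi(0)=r-g_4,\qquad \Pi'(0)=q\Pi(0)+g_2, \tag{5}$$

and requires the input $u^*=(\Pi'(\ell)-p\Pi(\ell)-g_3)/b$.

**Lemma 1 (Regulator equations).** *For every $\mu'<\mu$, (5) has a solution $\Pi\in C^1([0,\ell];\mathbb G_{\mu'})$, so that $u^*\in\mathbb G_{\mu'}$. The same holds with $\mathbb A$ in place of $\mathbb G$ for the data and the solution.*

For the proof see Appendix A. Set $\bar x=(x-\Pi)/b$ and apply the *backstepping transformation*

$$\tilde x(z,t)=\bar x(z,t)-\int_0^zk(z,\zeta,t)\bar x(\zeta,t)\,d\zeta .$$

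It leaves the value at $z=0$ unchanged and moves all unknown time-varying terms into the input channel.

**Lemma 2 (Target system).** *There is a kernel $k$ such that*

$$
\begin{aligned}
&\dot{\tilde x}=\tilde x''-\tilde x,\qquad \tilde x'(0,t)=0,\qquad \tilde x'(\ell,t)=v(t),\\
&v=u-u^*+\vartheta,\qquad y-r=\beta\tilde x(0,\cdot),
\end{aligned}\tag{6}
$$

*where $|\vartheta(t)|\le M_1(|\tilde x(\ell,t)|+\|\tilde x(t)\|_{L_2})$. The constant $M_1$ and the bounds of the transformation and its inverse depend only on $\alpha,\mu,M,\ell_0$.*

For the proof see Appendix A. Let $\Lambda=\sqrt{s+1}$. On $\mathbb C_+$ one has $|\arg\Lambda|<\pi/4$ and $\operatorname{Re}\Lambda\ge1$. The transfer function from $v$ to $\tilde x(z,\cdot)$ is $\cosh(z\Lambda)P_\ell$, where

$$P_\ell(s)=\frac1{\Lambda\sinh(\ell\Lambda)} .$$

Its modulus is at most $2/((1-e^{-\ell_0})|\Lambda|)$. The free response of (6) has its $H^1(0,\ell)$-norm in $L_1\cap L_2$ with respect to time, by the energy identity and exponential decay. Consequently,

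$$\|\vartheta\|_T\le M_2\|\Lambda^{-1}v\|_T+C\|\tilde x(\cdot,0)\|_{L_2},\qquad y-r=\beta P_\ell v+y^0, \tag{7}$$

where $\|y^0\|_{L_1}+\|y^0\|_{L_2}\le C\|\tilde x(\cdot,0)\|_{L_2}$ and $M_2=M_2(\alpha,\mu,M,\ell_0)$.

## 4 Design of the internal model

Fix $0<\eta\le1/4$. For $n\ge1$, let $\nu_n$ be a symmetric probability measure on $[-2^n,2^n]$ and put

$$Y_n(s)=\int\frac{d\nu_n(\omega)}{s-\mathrm j\omega},\qquad \kappa_n=e^{-n2^{n/2}},\qquad \varepsilon_n=\eta2^{-n}\kappa_ne^{-48n^22^{n/2}/\eta}.$$

The *internal model* is the oscillator bank

$$Z(s)=\sum_{n\ge1}\varepsilon_nY_n(s)=\int\frac{d\nu(\omega)}{s-\mathrm j\omega},\qquad \nu=\sum_{n\ge1}\varepsilon_n\nu_n. \tag{8}$$

The functions $Y_n$ and $Z$ have positive real part on $\mathbb C_+$.

For any finite positive measure $\nu$ with transform $Z$, and any $\xi_0\in L_2(\nu)$,

$$\Big\|\frac1{1+Z}\int\frac{\xi_0(\omega)\,d\nu(\omega)}{s-\mathrm j\omega}\Big\|_{H^2}^2\le\tfrac12\|\xi_0\|_{L_2(\nu)}^2. \tag{9}$$

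Indeed, the function on the left is the Laplace transform of $y=\int\xi\,d\nu$ for the system $\dot\xi=\mathrm j\omega\xi-y$, $\xi(0)=\xi_0$. This system satisfies $\frac d{dt}\|\xi\|^2=-2|y|^2$.

**Lemma 3 (Internal model).** *The measures $\nu_n$ can be chosen, depending only on the exosystem, so that the following holds for every $F\in H^\infty$ with $|F|\le C/|1+Z|$ and for $u^*(t)=U(\Phi_tw)$.*

*(a) If the spectrum is singular, one choice gives $\|Fu^*\|_T^2=o(T)$ for each $U\in\mathbb G_{\mu'}$, $\mu'>0$, and almost every $w$.*

*(b) If the exosystem is quasi-periodic, one choice gives $Fu^*\in L_2(0,\infty)$ for each $U\in\mathbb A_{\mu'}$, $\mu'>0$, and every $w$.*

For the proof see Appendix A.

## 5 Local error feedback regulator

The internal model has to be inserted without destabilizing any admissible loop. With principal logarithms, define $\theta_n=1/(8n^2)$, $H_n=\log(1+\kappa_nY_n)$ and

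$$h_1=\eta\sum_{n\ge1}2^{-n/2}\theta_nH_n,\qquad h_2=\tfrac14\log\Big(1+\frac{K_2}{\Lambda^2}\Big)+\sum_{n\ge1}\theta_nH_n .$$

The series converge locally uniformly on $\mathbb C_+$, since $|H_n|\le\kappa_n|Y_n|\le1/\operatorname{Re}s$. The regulator is

$$R=\Lambda\sinh(\ell_0\Lambda)\,\Big(1+\frac{K_1}{\Lambda^2}\Big)^{\eta}\exp\!\Big(\Lambda\big(h_1-2\delta-2\ell_0e^{-h_2}\big)\Big)\,(1+Z). \tag{10}$$

The first factor inverts $P_{\ell_0}$, and the second provides high gain at low frequencies. The function $h_1$ is almost real, so it acts like a frequency-dependent shortening of the agent. It raises the loop gain along the spiral before $Z$ becomes active. The term with $h_2$ makes $R$ proper, and is switched off wherever the loop gain is not small.

**Lemma 4 (Local regulator).** *For every $\epsilon>0$ there are $K_1,K_2,\delta>0$ such that $R$ is real and bounded on every half-plane $\operatorname{Re}s\ge\sigma>0$, and has the following property. If $|\ell-\ell_0|\le\delta$ and $\gamma\in\mathbb C$ satisfies*

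$$|\operatorname{Re}\gamma|+|\operatorname{Im}\gamma|\le\pi-11\eta, \tag{11}$$

*then $S=(1+e^\gamma RP_\ell)^{-1}$ is analytic on $\mathbb C_+$ and*

$$|S|\le\frac{M_0}{|1+Z|},\qquad |S|\le\epsilon|\Lambda|,\qquad \|RS\|_{H^2}\le C. \tag{12}$$

*Here $M_0$ depends only on $\eta$, and $C$ is independent of $\gamma$ and $\ell$.*

For the proof see Appendix A.

## 6 Cooperative output feedback regulator

Complex values of $\gamma$ in Lemma 4 account for the graph. This leads to the main result.

**Theorem 1 (Robust cooperative output regulation).** *Let the exosystem have singular spectrum and let $\rho\in[0,1)$ satisfy (4). Then there are $\delta>0$ and one regulator which, used by all agents, solves the robust cooperative output regulation problem for $\mathcal P(\delta)$ on every graph with $\rho(A)\le\rho$, for every $N$. The deviations $x_i-\Pi_i$ and $u_i-u_i^*$ also vanish in the sense of (R2).*

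**Proof.** Choose $\rho_1\in(\rho,1)$ that still satisfies (4). For $\beta\in[\beta_-,\beta_+]$ and $|\lambda-1|\le\rho_1$, the numbers $\psi(\beta\lambda)$ fill an interval of length below $2\pi$. By symmetry of the disc, the numbers $\psi(\beta\bar\lambda)$ fill the same interval. Let $\log\beta_0$ be its midpoint. Since $|\operatorname{Re}\gamma|+|\operatorname{Im}\gamma|=\max_\pm|\operatorname{Re}\gamma\pm\operatorname{Im}\gamma|$, all $\gamma=\log(\beta\lambda/\beta_0)$ satisfy (11) for a small $\eta$.

Take the $\nu_n$ from Lemma 3(a). Apply Lemma 4 with $\epsilon=(1-\rho/\rho_1)/(2M_2)$, and let $R_i=R/\beta_0$.

Put $L_i=\beta_iP_{\ell_i}R/\beta_0$ and $\Theta_i=L_i/(1+L_i)$, and let $L$ and $\Theta$ be the corresponding diagonal matrices. By Lemma 4,

$$1+\lambda L_i=(1+L_i)\big(1+(\lambda-1)\Theta_i\big)\ne0\quad\text{for }|\lambda-1|\le\rho_1 .$$

Thus $|\Theta_i|<1/\rho_1$ on $\mathbb C_+$. The network sensitivity is

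$$\mathbf S=(I+(I-A)L)^{-1}=(I+L)^{-1}(I-A\Theta)^{-1}.$$

By the Neumann series, the last factor is bounded entrywise by $\Xi=(I-A/\rho_1)^{-1}$. Hence (12) gives, entrywise,

$$|\mathbf S|\le\frac{M_0\Xi}{|1+Z|},\qquad |\Lambda^{-1}\mathbf S|\le\epsilon\,\Xi,\qquad \|R\mathbf S\|_{H^2}\le C. \tag{13}$$

Now admit an actuator disturbance $\tilde u$ and, for later use, an error $\tilde e\in L_1$ added to $e$. Equations (2), (6) and (7) yield

$$v=\mathbf S(\vartheta+\tilde u-u^*)-\beta_0^{-1}R\mathbf S\big((I-A)y^0+\tilde e\big).$$

The last term is a convolution of an $L_2$-function with an $L_1$-function. Set

$$J_T=\|\mathbf Su^*\|_T+\|\tilde u\|_T+\|\tilde x(\cdot,0)\|_{L_2}+\|\tilde e\|_{L_1}.$$

By (7) and (13), the vector $X=(\|\vartheta_i\|_T)_i$ satisfies $X\le M_2\epsilon\,\Xi X+CJ_T\mathbf 1$ componentwise. The matrix $M_2\epsilon\,\Xi$ is nonnegative. Its spectral radius is at most $M_2\epsilon/(1-\rho/\rho_1)=1/2$ for every admissible graph. Therefore $|X|\le CJ_T$, and

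$$\|v\|_T+\|u-u^*\|_T+\|\tilde x\|_T+\|y-\mathbf 1r\|_T\le CJ_T. \tag{14}$$

The constant depends on the graph, but not on $T$, $w$ or the agents. For vanishing data, (14) is (R1). Lemma 1, Lemma 3(a) and (13) give $\|\mathbf Su^*\|_T^2=o(T)$ for almost every $w$. This proves (R2) and the last assertion. □

For periodic and quasi-periodic variations one obtains convergence in the usual sense, without any Diophantine condition.

**Theorem 2 (Quasi-periodic parameters).** *Let the exosystem be quasi-periodic and let (4) hold. There are $\delta>0$ and one regulator satisfying (R1) for $\mathcal P(\delta)$ on every graph with $\rho(A)\le\rho$, with the following property. If the data also belong to some $\mathbb A_{\mu'}$, with the same regularity in $z$, then for every $w$ and all ICs*

$$y_i(t)-r(t)\to0,\qquad \|x_i(t)-\Pi_i(t)\|_{L_2}\to0,\qquad u_i-u_i^*\in L_2(0,\infty).$$

*In particular, the agent states are bounded.*

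**Proof.** Repeat the previous proof with Lemma 3(b). Then $J_T$ is bounded, and (14) gives $v,\ u-u^*\in L_2$. Since $P_{\ell_i}\in H^2$, the signal $P_{\ell_i}v_i$ is a convolution of two $L_2$-functions and tends to zero. So does the free response $y_i^0$. Finally, (6) implies $\frac d{dt}\|\tilde x_i\|^2\le-\|\tilde x_i\|^2+Cv_i^2$, whence $\|\tilde x_i(t)\|\to0$. □

Agents with unrelated nominal lengths can be treated with the two-step structure of [1].

**Corollary (Different nominal agents).** *Let $r$ also be the output of a known finite-dimensional reference model, and let the observers of [1, Theorem 1] provide estimates $\hat r_i$ with $\hat r_i-r\to0$ exponentially. Suppose that agent $i$ measures $y_i$ and has its own constants $\ell_0$, $M$, $\beta_\pm$ with $\beta_+/\beta_-<e^{2\pi}$. Under the assumptions of Theorem 1 or 2 on the exosystem and the data, there are tolerances $\delta_i>0$ and regulators $u_i=-R_i(y_i-\hat r_i)$ that give the convergence stated there.*

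**Proof.** Apply (14) to each agent with $N=1$, $A=0$ and $\tilde e=r-\hat r_i\in L_1$. □

## 7 Limits of robust cooperative output regulation

In the converse, the regulators may differ between agents and may be designed with full knowledge of the graph.

**Theorem 3 (Sharpness).** *Let $\delta>0$ be arbitrarily small.*

*(a) If regulators (2) solve the problem for $\mathcal P(\delta)$ on some graph, then the exosystem has singular spectrum and $\beta_+/\beta_-<e^{2\pi}$.*

*(b) Let $0<\rho<1$ and $\log(\beta_+/\beta_-)+W(\rho)>2\pi$. Then there is a directed ring with $\rho(A)=\rho$ on which no regulators (2) solve the problem. Its size depends only on $\rho$ and $\beta_+/\beta_-$.*

For the proof see Appendix A. Since $W(0)=0$, Theorems 1 and 3(a) settle the acyclic case completely. On any acyclic graph, the problem is solvable for some $\delta>0$ if and only if the spectrum is singular and $\beta_+/\beta_-<e^{2\pi}$.

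## 8 Example

Take the four-agent graph of [1] with equal weights. Agents 1 and 2 follow the leader, agent 3 follows 1 and 4, and agent 4 follows 2 and 3. Then $\rho(A)=1/2$ and $W(1/2)\approx1.518$. Let

$$a_i(z,t)=a_{0,i}(z)+a_{1,i}(z)\sin t+a_{2,i}(z)\cos(\sqrt2\,t),$$

with unknown continuous profiles obeying a known bound. Let $q_i=p_i=0$, and let the reference and the disturbances be trigonometric polynomials in these two frequencies. The frequencies $m_1+m_2\sqrt2$ that can occur in $u_i^*$ are dense in $\mathbb R$.

Theorem 2 yields one regulator with $y_i-r\to0$ for all such profiles, all sufficiently small errors in the diffusion lengths, and gains in any prescribed interval with $\beta_+/\beta_-\le117$. For other graph classes, (3) gives the following rounded values.

| $\rho$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| critical $\beta_+/\beta_-$ | 535.5 | 117.3 | 12.9 | 1.13 |

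One has $W(\rho^*)=2\pi$ at $\rho^*\approx0.9911$. For $\rho>\rho^*$, Theorem 3(b) applies even if the gains are known exactly.

## 9 Concluding remarks

The internal model asked for in [1] exists when the parameter variations are generated by an exosystem with singular spectrum. Its robustness has a limit that depends neither on the size of the variations nor on the size of the diffusion uncertainty.

The construction establishes solvability and is not tuned for implementation. The tolerance $\delta$ may be very small, and no convergence rate is claimed. Stability is meant in the input-output sense of (R1) and (14), which covers measurement errors in $L_1$ but not arbitrary ones in $L_2$.

Equality in (4) for $\rho>0$ remains open, as does the exact threshold of an individual graph with cycles. Theorem 3 makes no statement about nonlinear or time-varying regulators, or about schemes that exchange additional signals.

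## A Proofs of lemmas and theorems

### Proof of Lemma 1

The spaces $\mathbb G_\mu$ and $\mathbb A_\mu$ are Banach algebras, by the Leibniz rule and the subadditivity of $|m|^{1/\alpha}$, respectively. In both scales,

$$\|\partial F\|_{\mu_1}\le C(\mu_2-\mu_1)^{-\alpha}\|F\|_{\mu_2},\qquad \mu/2\le\mu_1<\mu_2\le\mu. \tag{A.1}$$

This follows by maximizing $(n+1)^\alpha(\mu_1/\mu_2)^n$ over $n$, or $|m|e^{-(\mu_2-\mu_1)|m|^{1/\alpha}}$ over $m$.

Write (5) as $\Pi=\Pi_0+\mathcal J\Pi$, where

$$\Pi_0(z)=\Pi(0)+z\Pi'(0)-\int_0^z(z-\zeta)g_1\,d\zeta,\qquad \mathcal JF(z)=\int_0^z(z-\zeta)(\partial-a)F\,d\zeta .$$

It suffices to consider $\mu'\ge\mu/2$. Splitting $\mu-\mu'$ into $n$ equal steps in (A.1) gives

$$\|\mathcal J^n\Pi_0(z)\|_{\mu'}\le C^{n+1}n^{\alpha n}\ell^{2n}/(2n)! .$$

This is summable because $\alpha<2$. The sum solves the integral equation for every $\mu'<\mu$, and that equation gives the regularity in $z$. □

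### Proof of Lemma 2

The state $\bar x$ solves (1) without disturbances, with $bu$ replaced by $u-u^*$. As in [1], integration by parts gives (6) with

$$\vartheta=\big(p-k(\ell,\ell,t)\big)\bar x(\ell,t)-\int_0^\ell k_z(\ell,\zeta,t)\bar x(\zeta,t)\,d\zeta,$$

provided that, with $\bar a=a+1$,

$$k_{zz}-k_{\zeta\zeta}=(\partial+\bar a(\zeta))k,\qquad k_\zeta(z,0)=qk(z,0),\qquad k(z,z)=q-\tfrac12\int_0^z\bar a .$$

Bounds that are uniform over the class are obtained as follows. Put $z=\xi+\tau$, $\zeta=\xi-\tau$, $\Gamma(\xi,\tau)=k(z,\zeta)$ and $\mathcal D=\partial+\bar a(\xi-\tau)$. The kernel equations become $\Gamma=\Gamma_0+\mathcal J_1\Gamma+\mathcal J_2\Gamma$, with

$$\Gamma_0=q-\tfrac12\int_0^\xi\bar a-\tfrac12\int_0^\tau\bar a,\qquad \mathcal J_1\Gamma=-2q\int_0^\tau\Gamma(\tau',\tau')\,d\tau',$$

$$\mathcal J_2\Gamma=\Big(\int_\tau^\xi\!\int_0^\tau+\,2\int_0^\tau\!\int_0^{\xi'}\Big)(\mathcal D\Gamma)(\xi',\tau')\,d\tau'd\xi' .$$

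Up to constants, the integrals in $\mathcal J_1$ and $\mathcal J_2$ turn a bound $z^n/n!$ into $z^{n+1}/(n+1)!$ and $z^{n+2}/(n+2)!$, respectively. By (A.1), a product of $n$ factors $\mathcal J_1$ and $m$ factors $\mathcal J_2$, applied to $\Gamma_0$, has $\mathbb G_{\mu'}$-norm at most

$$C^{m+n+1}m^{\alpha m}/(2m+n)! .$$

There are at most $2^{m+n}$ such products, and $(2m+n)!\ge(m!)^2n!$. Hence the Neumann series converges uniformly over the class. Differentiating the integral equation bounds the first derivatives of $k$ uniformly as well. Gronwall's inequality then gives $|\bar x(z,t)|\le|\tilde x(z,t)|+C\|\tilde x(t)\|_{L_2}$, and the stated bounds follow.

If $a$ is $C^1$ in $z$, then $k$ is $C^2$ and the integration by parts is justified. For continuous $a$, approximate it uniformly by such functions. The kernels converge in $C^1$ and the solutions converge in the energy norm, so (6) holds in the weak sense. □

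### Proof of Lemma 3

(a) Let $E$ be a symmetric null set carrying all spectral measures. Choose nonempty symmetric open sets $O_{n,m}\subset(-2^n,2^n)$ of measure at most $2^{-m}$ that contain $E\cap(-2^n,2^n)$. Let $\nu_n$ have a density $f_n$ proportional to $\sum_{m\ge1}\mathbf 1_{O_{n,m}}$.

Each $f_n$ is lower semicontinuous. For every $B>0$, the set $O=\bigcup_n\{\pi\varepsilon_nf_n>B\}$ is therefore open, and it contains $E$. Since $\operatorname{Re}Z$ is $\pi$ times the Poisson integral of $\nu$, one has $|F(\mathrm j\omega)|\le C/B$ almost everywhere on $O$.

Consider the measures

$$dm_T(\omega)=\frac1{2\pi T}\Big|\int_0^Tu^*(t)e^{-\mathrm j\omega t}dt\Big|^2d\omega .$$

Their Fourier transforms are the empirical autocorrelations of $u^*$. For almost every $w$, Birkhoff's theorem gives convergence to the transform of $m_U$ at all rational lags. As $u^*$ is bounded and Lipschitz, this extends to all lags. By Lévy's continuity theorem, $m_T\to m_U$ weakly, so $m_T(\mathbb R\setminus O)\to0$. Causality and Plancherel's theorem give

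$$\limsup_{T\to\infty}\tfrac1T\|Fu^*\|_T^2\le\limsup_{T\to\infty}\int|F(\mathrm j\omega)|^2dm_T\le(C/B)^2m_U(\mathbb R).$$

Now let $B\to\infty$.

(b) Let $\nu_n$ be the distribution of $m\cdot\varpi$ for $m$ uniform in $\{m\in\mathbb Z^d:|m||\varpi|\le2^n\}$. Taking the first $n$ for which a given $m$ occurs shows that

$$\nu(\{m\cdot\varpi\})\ge\exp\big(-C(1+|m|)^{1/2}\log^2(2+|m|)\big).$$

Inequality (9), with $\xi_0$ supported at an atom $\omega_0$, gives $\|Fe^{\mathrm j\omega_0t}\|_{L_2}\le C\nu(\{\omega_0\})^{-1/2}$. Hence

$$\|Fu^*\|_{L_2}\le C\sum_m|U_m|\,\nu(\{m\cdot\varpi\})^{-1/2},$$

which is finite because $1/\alpha>1/2$. □

### Proof of Lemma 4

*Step 1: auxiliary estimates.* One has $\operatorname{Re}H_n\ge0$, $|\operatorname{Im}H_n|\le\pi/2$ and $\sum\theta_n<1/4$. If $|s|\le2^{n+1}$, then $2^{-n/2}|\Lambda|\le2$. If $|s|>2^{n+1}$, then $|Y_n|\le2/|s|$ and $|\Lambda H_n|\le2$. Summation gives

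$$|\Lambda||\operatorname{Im}h_1|\le\eta,\qquad 0\le|\Lambda|\operatorname{Re}h_1\le1+\operatorname{Re}h_2,\qquad |\operatorname{Im}h_2|\le\pi/4. \tag{A.2}$$

In particular, $D=2\ell_0\Lambda e^{-h_2}$ has nonnegative real part.

If $|Z|>\eta$, then $\varepsilon_n|Y_n|>\eta2^{-n}$ for some $n$, and so $\operatorname{Re}H_n\ge\log(\kappa_n|Y_n|)>48n^22^{n/2}/\eta$. Thus

$$|Z|>\eta\quad\Longrightarrow\quad\operatorname{Re}h_1>6. \tag{A.3}$$

The loop gain is $L=e^\gamma RP_\ell=e^V(1+Z)$, where

$$V=\gamma+\chi+V_0-\delta'\Lambda+\Lambda h_1-D,$$

$$\chi=\log(1-e^{-2\ell_0\Lambda})-\log(1-e^{-2\ell\Lambda}),\qquad V_0=\eta\log(1+K_1/\Lambda^2),$$

and $\delta'=\ell-\ell_0+2\delta\in[\delta,3\delta]$. Here $\operatorname{Re}V_0\ge0$ and $|\operatorname{Im}V_0|\le\pi\eta/2$. Moreover, $|V_0|\le\eta$ if $|\Lambda|^2>K_1$.

*Step 2: parameters.* The constant $K_1\ge1$ is fixed in Step 4, in terms of $\eta$ and $\epsilon$ only. Choose $\delta\le\ell_0/2$ with $3\delta\sqrt{K_1}\le\eta$ and $|\chi|\le\eta$ on $\mathbb C_+$. This is possible because $\partial\chi/\partial\ell$ is uniformly bounded.

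If $|D|>\eta$, then

$$(K_2/|\Lambda|^2)^{1/4}\le e^{\operatorname{Re}h_2}<2\ell_0|\Lambda|/\eta .$$

For large $K_2$ this forces $|\Lambda|$ to be as large as desired, while $\operatorname{Re}h_2<\log(2\ell_0|\Lambda|/\eta)$. By (A.2), $K_2$ can thus be chosen such that

$$|D|>\eta\quad\Longrightarrow\quad|\Lambda|^2>K_1\ \text{ and }\ |\Lambda|\operatorname{Re}h_1\le\delta|\Lambda|/\sqrt2-5. \tag{A.4}$$

*Step 3: the loop gain avoids $-1$.* Suppose first that $|D|>\eta$. Then $\operatorname{Re}h_1<1$, so $|Z|\le\eta$ by (A.3). From (A.2), (A.4) and $\operatorname{Re}\Lambda\ge|\Lambda|/\sqrt2$ one gets $\operatorname{Re}V\le\pi+3\eta-5<-1$. Hence $|L|<1/2$.

Now let $|D|\le\eta$. Then $V=\gamma+V_1+V_2$ with $|V_2|\le6\eta$ and

$$V_1=\begin{cases}\operatorname{Re}V_0+\Lambda\operatorname{Re}h_1,&|\Lambda|^2\le K_1,\\ (\operatorname{Re}h_1-\delta')\Lambda,&|\Lambda|^2>K_1.\end{cases}$$

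In both cases $|\operatorname{Im}V_1|\le|\operatorname{Re}V_1|$.

If $|Z|\le\eta$, then $\tilde V=V+\log(1+Z)$ satisfies

$$|\operatorname{Im}\tilde V|-|\operatorname{Re}\tilde V|\le\pi-11\eta+7\sqrt2\,\eta\le\pi-\eta .$$

This closed set contains no odd multiple of $\mathrm j\pi$, and its part with $|\operatorname{Re}\tilde V|\le1$ is compact. Therefore $|1+L|\ge c_\eta\max(1,|L|)$ with some $c_\eta>0$.

If $|Z|>\eta$, then (A.3) gives $\operatorname{Re}V_1\ge6-\eta$, and so $\operatorname{Re}V>1$. Hence $|L|\ge e|1+Z|\ge e$ and $|1+L|\ge|L|/2$.

Altogether, with $M_0$ depending only on $\eta$,

$$|S|\le M_0\min\big(|1+Z|^{-1},|L|^{-1}\big)\quad\text{on }\mathbb C_+ .$$

*Step 4: low frequencies.* If $|\Lambda|^2\le K_1$, then $|D|\le\eta$ by (A.4), and Step 3 gives $|L|\ge e^{-\pi}(K_1/|\Lambda|^2)^\eta$. Otherwise, $|S/\Lambda|\le M_0K_1^{-1/2}$. In both cases $|S/\Lambda|\le e^\pi M_0K_1^{-\eta}$. Choose $K_1$ so that this is at most $\epsilon$.

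*Step 5: properness and the $H^2$-bound.* Let

$$B_n=\{s\in\mathbb C_+:|s|\le2^{n+1},\ \kappa_n|Y_n(s)|>2^{-n}\}.$$

If $|s|\ge1$ and $s\notin\bigcup B_n$, then $\kappa_n|Y_n|\le2/|s|$ for all $n$. So $h_1$, $h_2$ and $Z$ are $O(1/|s|)$ there, and

$$|R|\le C|\Lambda|e^{-\ell_0\operatorname{Re}\Lambda}. \tag{A.5}$$

The set $B_n$ lies in $\operatorname{Re}s<2^n\kappa_n$. Thus only finitely many of these bounded sets meet a half-plane $\operatorname{Re}s\ge\sigma>0$, and $R$ is bounded on it. The symmetry of the $\nu_n$ makes $R$ real.

The bound (A.5) is square integrable on vertical lines, uniformly in $\operatorname{Re}s$. On the remaining set use

$$|RS|=|1-S|/|e^\gamma P_\ell|\le Ce^{(\ell+1)|\Lambda|}.$$

This is bounded for $|s|<1$ and is at most $Ce^{C2^{n/2}}$ on $B_n$. Apply (9) with $\xi_0=1$ to $Z_n=2^n\kappa_nY_n$. Since $|Z_n/(1+Z_n)|>1/2$ on $B_n$, every vertical line meets $B_n$ in a set of measure at most $4\pi2^n\kappa_n$. The series $\sum_n2^n\kappa_ne^{2C2^{n/2}}$ converges, which completes the proof of (12). □

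### Proof of Theorem 3

Suppose that $\mathbf R=\operatorname{diag}(R_i)$ solves the problem on some graph. Consider *test agents* with $a_i=-1$, $q_i=p_i=0$, $c_i=1$ and no disturbances. By (R1),

$$\mathbf S=\big(I+\mathbf R(I-A)\operatorname{diag}(\beta_iP_{\ell_i})\big)^{-1} \tag{A.6}$$

is bounded in $H^\infty$, uniformly in the admissible $\beta_i$ and $\ell_i$. In particular, the $R_i$ extend meromorphically to $\mathbb C_+$. Let $\mathbf S_0$ belong to $\beta_i=\beta_-$ and $\ell_i=\ell_0$. Denote its first column by $S_1$, and put $L_i=\beta_-P_{\ell_0}R_i$.

*Step 1: the sensitivity vanishes on the spectrum.* Take these particular agents with $r=1$ and zero ICs, and call the output $\bar y$. Then give agent 1 the Robin coefficient $q(t)=Q(\Phi_tw)$ with $\|Q\|_\mu\le M$, and call the output $y$. With $G=S_1\coth(\ell_0\Lambda)/\Lambda\in H^\infty$, one has $\bar y-y=G(qy_1)$. Hence

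$$Gq=(\bar y-\mathbf 1)-(y-\mathbf 1)-G\big(q(y_1-1)\big).$$

By (R2) and dominated convergence, $\mathbb E\|Gq\|_T^2=o(T)$. So the left-hand side of

$$
\begin{aligned}
2\sigma\,\mathbb E\int_0^\infty e^{-2\sigma t}|Gq|^2dt&=\iint\frac{\sigma\,|G(\sigma+\mathrm j\xi)|^2}{\pi(\sigma^2+(\xi-\omega)^2)}\,d\xi\,dm_Q(\omega)\\
&\ge\int|G(2\sigma+\mathrm j\omega)|^2dm_Q(\omega)
\end{aligned}
$$

tends to zero as $\sigma\downarrow0$. Here Plancherel's theorem, the Poisson formula and Jensen's inequality were used. By Fatou's lemma, $m_Q$ is carried by

$$E=\{\omega:\liminf_{n\to\infty}|S_1(1/n+\mathrm j\omega)|=0\}.$$

Since $S_1\not\equiv0$, the boundary uniqueness theorem shows that $E$ is a null set.

For any bounded real $F$, a small multiple of $\int e^{-t^2/2}F\circ\Phi_t\,dt$ is an admissible $Q$, because its $n$-th derivative is bounded by $C\sqrt{n!}$. Its spectral measure is a positive multiple of $e^{-\omega^2}m_F$. By density, $E$ carries all spectral measures. Thus the spectrum is singular.

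The set $E$ is unbounded above. Otherwise, by symmetry, the spectral measures of all indicator functions would lie in a fixed bounded interval. Every measurable set $B$ would then satisfy $\mathbb P(B\triangle\Phi_t^{-1}B)\le Ct^2$. The left-hand side is subadditive in $t$, so it would vanish. This contradicts ergodicity and nontriviality.

*Step 2: the high-frequency limit.* Wherever $\max_i|L_i|\le1$, one has $|S_1|\ge(1+\|I-A\|)^{-1}$. So for $\omega\in E$, the function $\max_i|L_i(\sigma+\mathrm j\omega)|$ exceeds $1$ for some small $\sigma$. It is below $1$ at a fixed large $\sigma$, and it is continuous with values in $[0,\infty]$.

Hence there are points $s_n\in\mathbb C_+$ with bounded real parts, $\operatorname{Im}s_n\to\infty$ and $\max_i|L_i(s_n)|=1$. Along a subsequence, $\operatorname{diag}(L_i(s_n))\to L^\infty\ne0$.

Fix $t_i\in\mathbb R$ and $\beta_i\in[\beta_-,\beta_+]$. The lengths $\ell_i=\ell_0+t_i/\operatorname{Re}\Lambda(s_n)$ are admissible for large $n$, and $\Lambda(s_n)/\operatorname{Re}\Lambda(s_n)\to1+\mathrm j$. Passing to the limit in (A.6) shows that

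$$I+L^\infty(I-A)\Delta,\qquad \Delta=\operatorname{diag}\Big(\frac{\beta_i}{\beta_-}e^{-(1+\mathrm j)t_i}\Big), \tag{A.7}$$

has a uniformly bounded inverse. By continuity, $\Delta_i=0$ is allowed as well.

If $L_i^\infty\ne0$, then $\lambda_i=-1/(L_i^\infty\Delta_i)$ can be any nonzero number for which $\psi(\lambda_i)$ lies, modulo $2\pi$, in a certain closed interval $I_i$ of length $\log(\beta_+/\beta_-)$.

*Step 3: proof of (a).* Take $i$ with $L_i^\infty\neq0$, and set $\Delta_l=0$ for $l\ne i$. The determinant of (A.7) is then $1-\lambda_i$. If $\beta_+/\beta_-\ge e^{2\pi}$, the value $\lambda_i=1$ is admissible, which is a contradiction.

*Step 4: proof of (b).* Choose $0<\rho'<\rho''<\rho$ with $\log(\beta_+/\beta_-)+W(\rho')\ge2\pi$. Choose $\tau>0$ such that $0<|1-\lambda|\le\rho''$ on all arcs

$$\lambda=\lambda^0e^{(1+\mathrm j)t},\qquad |t|\le\tau,\qquad |1-\lambda^0|=\rho'. \tag{A.8}$$

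Along such an arc, a continuous branch of $\psi(1-\lambda)$ has the derivative $2\operatorname{Im}\lambda/|1-\lambda|^2$, so it is not constant. By compactness, its oscillation is at least some $\kappa>0$, uniformly in $\lambda^0$. Fix $N$ with

$$(N-1)\kappa\ge2\pi+1,\qquad (\rho''/\rho)^{N-1}\le\rho/4 .$$

Consider the ring in which agent $i$ gives the weight $\rho$ to agent $i+1$ (cyclically) and $1-\rho$ to the leader. Suppose that the problem is solved on it.

First, no $L_i^\infty$ vanishes. Otherwise there is an $i$ with $L_i^\infty\neq0=L_{i+1}^\infty$. Set $\Delta_l=0$ for $l\ne i+1$. Then (A.7) is the identity plus the single off-diagonal entry $-\rho L_i^\infty\Delta_{i+1}$. Its inverse is unbounded as $|\Delta_{i+1}|\to\infty$, a contradiction.

Consequently, for nonzero $\Delta_i$, the determinant of (A.7) equals

$$\det(L^\infty\Delta)\Big(\prod_{i=1}^N(1-\lambda_i)-\rho^N\Big). \tag{A.9}$$

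On the circle $|1-\lambda|=\rho'$, the values of $\psi$ fill an interval of length $W(\rho')$. This interval meets every $I_i$ modulo $2\pi$. Hence each $\lambda_i$ can move along an entire arc (A.8).

Move $\lambda_2,\dots,\lambda_N$ along their arcs so that each $\psi(1-\lambda_i)$ increases by at least $\kappa$. The product

$$\Omega=\rho^{-N}\prod_{i=2}^N(1-\lambda_i)$$

then satisfies $0<|\Omega|\le1/4$ throughout, and $\psi(\Omega)$ increases by at least $2\pi+1$.

Set $\lambda_1=1-1/\Omega=-(1-\Omega)/\Omega$. Since $|\psi(1-\Omega)|\le\sqrt2\log(4/3)<1/2$, the value $\psi(\lambda_1)$ changes by more than $2\pi$. At some point it lies in $I_1$ modulo $2\pi$. There all $\lambda_i$ are admissible and (A.9) vanishes, which contradicts the invertibility of (A.7). □
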